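\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Three Types of Tail Dependence in Models with\\ Independent Factors and Idiosyncratic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which extreme dependence structures a linear factor model can produce when nothing is assumed about the distributions of its factors. The model has finitely many independent sources, observed or latent, and at least one asset carries an idiosyncratic noise with no atom at its upper endpoint. If the margins lie in max-domains of attraction and the joint tail copula exists and is not zero, we prove that it is of one of three types: a finite sum of minima (Fr\'echet margins), a single minimum (heavy-tailed Gumbel margins), or an expected minimum of the exponentiated residuals of a single factor (all other cases). In the last case, that factor must have an exponential tail. If one margin is subexponential, or if none is heavy-tailed, we also obtain necessary and sufficient conditions for a nonzero tail copula. With no assumption on the margins, a positive coefficient of tail dependence requires a common factor that lacks some exponential moment.
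\end{abstract}

\section*{Introduction}

Tail dependence measures how likely several assets are to undergo extreme moves together. It decides whether diversification survives a crisis, and it concerns events for which there are few data. Its evaluation therefore rests largely on the choice of a model.

For a single asset, theory narrows this choice: Gnedenko's theorem leaves only three types of limit law for maxima. For several assets, the possible limits form an infinite-dimensional family, and one usually selects a convenient copula, as in \cite{LS}. Malevergne and Sornette \cite{MS} proposed to derive the extreme dependence from a factor model instead. They computed the tail dependence between a stock and one regularly varying factor. Their proposal raises a basic question. \emph{If the factors are allowed to have any distribution, which extreme dependence structures can a factor model produce, and what must the factors satisfy in order to produce them?}

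The later work that we know starts from a prescribed class of tails. Regularly varying factors lead to max-linear limits \cite{EKS,OP,BB}. One factor with an exponential tail leads, through Breiman's lemma \cite{Br}, to limits such as the H\"usler--Reiss law \cite{KHG}, and heavier Weibull-type factors lead to piecewise linear limits \cite{KHG,KB}. Engelke, Opitz and Wadsworth \cite{EOW} treat one factor systematically over many tail classes. Linear forms in several exponential-tailed variables are studied in \cite{KG,ZBEH}. In the opposite direction, the inverse theorems of \cite{JMRS,DMRS} recover regular variation of the input from regular variation of the output. These results do not say whether factors outside the usual classes, alone or acting together, can produce other limits.

Here we answer this question for models with finitely many independent sources, in which at least one asset has its own noise with no atom at its upper endpoint. We assume that the observable returns have an extreme value limit, and we assume nothing about the laws of the factors. We prove that a nonzero joint tail copula is then of one of three types. Two of them are finite-dimensional families. The third occurs only if one factor has an exponential tail. The Fr\'echet type is the classical one, and its converse is close to \cite{DMRS}. The main new results are the classification for Gumbel margins, the exclusion of every other possibility, and a principle, valid for arbitrary margins, according to which a single factor causes the joint extremes along a sequence of levels.

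Section 1 introduces the tail copula and the model. Section 2 presents the results and the ideas behind them. Section 3 gives consequences and examples, and section 4 concludes. Formal statements and proofs are in the appendices.

\section{Measure of extreme dependence and factor models}

\subsection{How to describe the joint extremes of several assets?}

Let $X=(X_1,\dots,X_d)$, $d\ge2$, be a vector of returns. We consider upper tails; for losses, replace $X$ by $-X$. Put $\bar F_i(t)=\Pr\{X_i>t\}$ and
\[
Q_i(s)=\sup\{t:\bar F_i(t)\ge e^{-s}\},\qquad s>0 .
\]
The quantile $Q_i$ is nondecreasing and right-continuous, and $\bar F_i(Q_i(s))\le e^{-s}$. We call $s$ the \emph{level}. For $r\in\R^d$, let
\[
J(s,r)=\{X_i>Q_i(s+r_i)\text{ for all }i\},\qquad J(s)=J(s,0),\qquad \lambda(s)=e^s\Pr(J(s)).
\]
The \emph{tail copula} is the function on $(0,\infty)^d$ defined by
\begin{equation}\label{eq:tc}
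\Lambda(e^{-r})=\lim_{s\to\infty}e^s\Pr(J(s,r)),\qquad e^{-r}=(e^{-r_1},\dots,e^{-r_d}),
\end{equation}
when all these limits exist. It is nondecreasing and homogeneous of degree one, hence continuous. The coefficient of tail dependence is $\lambda=\Lambda(\one)$, where $\one=(1,\dots,1)$. It is positive if and only if $\Lambda\ne0$.

\subsection{Classes of tails}

For a random variable $V$, put $\gamma(V)=\sup\{h\ge0:\E e^{hV}<\infty\}$. We call $V$ \emph{heavy-tailed} if $\gamma(V)=0$. For an independent sum, $\gamma$ is the minimum of its values on the summands. We write $V\in\mathcal L(\gamma)$ if $\Pr\{V>t+y\}/\Pr\{V>t\}\to e^{-\gamma y}$ for all $y$ as $t\to\infty$. For $\gamma>0$, this is what we mean by an \emph{exponential tail}.

Subexponential laws, which include the Pareto, Student and lognormal laws, belong to $\mathcal L(0)$. They are closed under tail equivalence. For a fixed number of independent nonnegative copies of such a law, the sum and the maximum have equivalent tails \cite{EKM}.

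The variable $X_i$ is in a max-domain of attraction if and only if there are $\kappa_i\in\R$ and a positive function $\sigma_i$ such that, locally uniformly in $r$,
\begin{equation}\label{eq:mda}
\frac{Q_i(s+r)-Q_i(s)}{\sigma_i(s)}\longrightarrow g_i(r)=\frac{e^{\kappa_ir}-1}{\kappa_i}\qquad(g_i(r)=r\text{ if }\kappa_i=0).
\end{equation}
In that case $e^s\bar F_i(Q_i(s)+\sigma_i(s)g_i(r))\to e^{-r}$ \cite[chapter 1]{dHF}. Replacing $\sigma_i(s)$ by a multiple of $\int_0^1[Q_i(s+1+r)-Q_i(s+r)]\,dr$, we take $\sigma_i$ continuous.

If $\kappa_i>0$ (Fr\'echet), then $\bar F_i$ is regularly varying and $Q_i\sim\sigma_i/\kappa_i$. If $\kappa_i=0$ (Gumbel) and $X_i$ is unbounded above, then $\bar F_i$ is rapidly varying. If $\kappa_i<0$, then $X_i$ is bounded above.

\subsection{The factor model}

The model is
\begin{equation}\label{eq:model}
X_i=\sum_{k=1}^m b_{ik}Z_k,\qquad i=1,\dots,d,
\end{equation}
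where the \emph{sources} $Z_1,\dots,Z_m$ are independent real random variables with arbitrary laws. They comprise both the factors and the noises. The loadings may have any sign.

Sources whose columns $b_k=(b_{ik})_i$ are parallel enter only through one linear combination, so we merge them. We thus assume that the columns are nonzero and pairwise nonparallel. Changing signs, we also assume that no column has all its entries negative. The \emph{common factors} are the sources with index in
\[
\C=\{k:b_{ik}>0\text{ for all }i\}.
\]
For $k\in\C$, let $\xi_{ik}=X_i/b_{ik}-Z_k$ be the residual of asset $i$ in units of factor $k$. It is independent of $Z_k$. When the limit exists, put
\begin{equation}\label{eq:c}
c_{ik}=\lim_{t\to\infty}\frac{\Pr\{b_{ik}Z_k>t\}}{\Pr\{X_i>t\}} .
\end{equation}

We use the following hypotheses.
\begin{itemize}
\item[H0:] Some asset, say the first, has an idiosyncratic noise $\eps$, that is, a source with column $(1,0,\dots,0)$, and $\eps$ has no atom at its upper endpoint.
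\item[H1:] Each $X_i$ is in a max-domain of attraction.
\item[H2:] The tail copula (\ref{eq:tc}) exists and $\lambda>0$.
\end{itemize}
Hypothesis H0 holds whenever $\eps$ is continuous or unbounded above. If the componentwise maxima of independent copies of $X$ have a limit law with nondegenerate margins, then H1 holds and the tail copula exists \cite[chapter 6]{dHF}.

\section{Tail dependence of multi-factor models}

\subsection{General result}

Under H0, H1 and H2, exactly one of the following holds (theorem \ref{th:types} in appendix \ref{app:A}).

\medskip\noindent\textbf{Type I.} All margins are Fr\'echet, with the same index. The limits (\ref{eq:c}) exist for all $i$ and all $k\in\C$, and
\begin{equation}\label{eq:I}
\Lambda(x)=\sum_{k\in\C}\min_i c_{ik}x_i .
\end{equation}

\noindent\textbf{Type II.} All margins are Gumbel and heavy-tailed. There are $k\in\C$ and $c_{1k},\dots,c_{dk}\in(0,1]$ such that
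\begin{equation}\label{eq:II}
\Lambda(x)=\min_i c_{ik}x_i .
\end{equation}
Here (\ref{eq:c}) holds along $t=Q_i(s_n)$ for some sequence $s_n\to\infty$. It holds as a full limit if one margin is subexponential.

\medskip\noindent\textbf{Type III.} All margins are Gumbel and none is heavy-tailed. There is $k\in\C$ such that $Z_k\in\mathcal L(\gamma)$ with $0<\gamma<\infty$, the limits $c_{1k},\dots,c_{dk}$ exist and are positive, and
\begin{equation}\label{eq:III}
\Lambda(x)=\E\Big[\min_i c_{ik}\,x_i\,e^{\gamma\xi_{ik}}\Big].
\end{equation}

\medskip
Types I and II are universal, in the sense that the laws of the sources enter only through finitely many constants. Only in type III does the bulk of the residuals shape the limit. There $c_{ik}=1/\E e^{\gamma\xi_{ik}}$ whenever $\gamma(\xi_{ik})>\gamma$, by Breiman's lemma. With Gumbel margins, one factor accounts for all the joint tail dependence, however many factors the model has.

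If every asset has a noise as in H0, the result applies to every group of at least two assets, with the sources merged for that group. By inclusion--exclusion, it then describes the whole limiting max-stable dependence.

\subsection{Absence of tail dependence for light-tailed factors}

Our second result (theorem \ref{th:single}) needs H0 only. Suppose that $\liminf\lambda(s)>0$. Then there is a sequence of levels along which, given a joint extreme, all sources but one remain bounded in probability. The exceptional source is a common factor with $\gamma(Z_k)<\infty$.

Hence, if every common factor has all its exponential moments, the coefficient of tail dependence is zero whenever it exists. No density and no regularity are required.

\subsection{Necessary and sufficient conditions}

Under H0 and H1, the conditions found above are also sufficient in the following cases (theorem \ref{th:iff}). The tail copula exists and is nonzero if and only if
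\begin{itemize}
\item[(a)] \emph{for Fr\'echet margins:} all the limits (\ref{eq:c}) exist, and for some $k\in\C$ they are positive for every $i$;
\item[(b)] \emph{for Gumbel margins of which one is subexponential:} for some $k\in\C$, the limits (\ref{eq:c}) exist and are positive for every $i$;
\item[(c)] \emph{when no margin is heavy-tailed:} for some $k\in\C$, the factor $Z_k$ has an exponential tail and the limits (\ref{eq:c}) exist and are positive for every $i$.
\end{itemize}

\subsection{Method}

For arbitrary laws, a large value of a sum can come from several large summands, and the usual asymptotic formulas are not available. However, a limit that exists can be computed along any sequence of levels. This idea goes back to the work of Rudin \cite{Ru} and of Foss and Korshunov \cite{FK} on convolution tails, and our lemma \ref{lem:heavy} adapts their use of exponential test functions.

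To bring this idea to joint tails, we observe that tail dependence makes a joint extreme comparable with an extreme of \emph{any} long-only portfolio. We can then choose the portfolio so that no two sources have the same positive finite exponential rate. For exponential tails, the good levels are P\'olya peaks \cite{DS}, which we construct as in Ekeland's principle \cite{Ek}.

A Fourier argument in the spirit of \cite{JMRS,DMRS} then identifies the factor near these levels. Those papers need a nonvanishing condition on a transform. With two or more assets, the condition that we need holds automatically. Finally, a continuation argument carries the conclusion from the peaks to all levels.

\section{Consequences and examples}

\subsection{One stock and the market}

The model of \cite{MS} is the pair $(X,Y)$ with $X=\beta Y+\eps$ and $\beta>0$. Assume H0, H1 and H2, and let $c$ be the constant (\ref{eq:c}) of the stock. Then $\lambda=c$ in types I and II, and $\lambda=\E\min(1,ce^{\gamma\eps/\beta})$ in type III. For power laws this is the formula of \cite{MS}.

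Corollary 1 of \cite{MS} asserts that $\lambda=0$ for every rapidly varying factor. This is not correct: its proof treats the product of $y$ and the hazard rate of $Y$ at $y$ as bounded. A standard exponential $Y$ and a centered Gaussian $\eps$ with standard deviation $\sigma$ give the H\"usler--Reiss value $\lambda=2\Phi(-\sigma/2\beta)$, where $\Phi$ is the normal distribution function (compare \cite{KHG,EOW}). Theorem \ref{th:single} shows that the boundary lies at the exponential tail, for any finite number of independent factors.

\subsection{Attainable and unattainable copulas}

All three types occur, by theorem \ref{th:iff}. Pareto factors with a common index and Gaussian noises give type I. A lognormal factor, with noises whose tails are asymptotically $1/c_i-1$ times its own, gives $\min_ic_ix_i$ for any $c_i\in(0,1]$. An exponential factor with sufficiently light residuals gives type III.

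On the other hand, under H0 and H1, two assets of which one is heavy-tailed cannot have the tail copula of a nondegenerate Student copula, nor that of the Gumbel copula used in \cite{LS} (corollary \ref{cor} in appendix \ref{app:B}). For heavy-tailed returns, fitting one of these copulas and postulating a model with finitely many independent sources are incompatible choices.

\subsection{The role of the noise}

Hypothesis H0 cannot be dropped from theorem \ref{th:single}, even for continuous unbounded factors. Let $B_j$, $j\in\mathbb Z$, be independent Bernoulli variables, with mean $1/2$ for $j\le0$ and mean $\exp(-100^j)$ for $j>0$. Put
\[
Z_1=\sum_{j\text{ even}}B_j10^j,\qquad Z_2=\sum_{j\text{ odd}}B_j10^j .
\]
These variables are independent, continuous and unbounded, and they have all exponential moments. Both $Z_1+2Z_2$ and $2Z_1+Z_2$ order the sequences $(B_j)$ lexicographically, because $2\sum_{j<n}10^j<10^n$. They are therefore comonotone, and $\lambda=1$.

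\section{Concluding remarks}

Consider a model with finitely many independent sources and an idiosyncratic noise as in H0. We have shown that, once the returns have an extreme value limit, their joint tail copula is zero or belongs to one of three explicit families. The formulas obtained earlier for special classes of factors thus exhaust the possible forms.

Two questions remain open here. For heavy-tailed Gumbel margins none of which is subexponential, we determine the form of the limit but identify its constants only along a sequence of levels. We also do not know whether the same three forms are the only ones when the tail copula exists but H1 fails. Sources that are uncorrelated but dependent, for instance through a common volatility, are outside our framework.

\appendix

\section{Proof of the theorems}\label{app:A}

\subsection{Statement}

Throughout, $X$ follows the model (\ref{eq:model}) with the conventions of section 1.3. Put
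\[
A_{k,K}=\{|Z_l|\le K\text{ for all }l\ne k\}.
\]

\begin{theorem}\label{th:types}
Assume H0, H1 and H2. Then $X$ is of exactly one of the types I, II and III of section 2.1. In particular, $\Lambda$ is given by (\ref{eq:I}), (\ref{eq:II}) or (\ref{eq:III}).
\end{theorem}

\begin{theorem}\label{th:single}
Assume H0 and $\liminf_{s\to\infty}\lambda(s)>0$. Then the set $\C_0=\{k\in\C:\gamma(Z_k)<\infty\}$ is not empty, and there is a sequence $s_n\to\infty$ such that
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\Pr\Big(\bigcup_{k\in\C_0}A_{k,K}\ \Big|\ J(s_n)\Big)=1 .
\]
\end{theorem}

\begin{theorem}\label{th:iff}
Assume H0 and H1. In each of the cases (a), (b) and (c) of section 2.3, hypothesis H2 is equivalent to the condition stated there.
\end{theorem}

We prove theorem \ref{th:single} first. The letter $C$ denotes constants that may change from line to line.

\subsection{Reduction to a portfolio}

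For $\theta\in(0,\infty)^d$, put
\[
L=\theta\cdot X=\sum_kV_k,\qquad V_k=(\theta\cdot b_k)Z_k,\qquad q(s)=\sum_i\theta_iQ_i(s).
\]
Fix $\theta$ so that all the $\theta\cdot b_k$ are nonzero, and so that those of the numbers $\gamma(V_k)$ that lie in $(0,\infty)$ are distinct. Since $\gamma(V_k)=\gamma(\pm Z_k)/|\theta\cdot b_k|$ and the columns are nonparallel, this excludes only finitely many hyperplanes.

The inclusions $J(s)\subset\{L>q(s)\}\subset\bigcup_i\{X_i>Q_i(s)\}$ give
\begin{equation}\label{eq:port}
\lambda(s)e^{-s}\le\Pr\{L>q(s)\}\le d\,e^{-s}.
\end{equation}

\begin{lemma}\label{lem:rate}
Assume H0 and $\lambda(s)\ge\lambda_0>0$ for $s\ge s_0$. Then $\liminf q(s)/s>0$ and $\limsup q(s)/s=1/\gamma(L)$. In particular $\gamma(L)<\infty$. Moreover, $\gamma(L)=0$ if and only if some $X_i$ is heavy-tailed.
\end{lemma}

\begin{proof}
By H0 there are $a<a'$ with $\Pr\{\eps>a\}\le\lambda_0/2$ and $p=\Pr\{\eps>a'\}>0$. Since $\eps$ is independent of $X_2$, we have $\Pr(J(s),\eps>a)\le\lambda_0e^{-s}/2$. Hence $\Pr\{X_1-\eps>Q_1(s)-a\}\ge\lambda_0e^{-s}/2$, and by independence
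\[
\Pr\{X_1>Q_1(s)+a'-a\}\ge p\lambda_0e^{-s}/2 .
\]
Thus $Q_1(s+C)\ge Q_1(s)+a'-a$ with $C=\log(2/(p\lambda_0))$. The other quantiles are bounded below, so $\liminf q(s)/s>0$.

If $0<h<\gamma(L)$, Markov's inequality and (\ref{eq:port}) give $\limsup q(s)/s\le1/h$. If $\limsup q(s)/s<1/h$, the upper bound in (\ref{eq:port}) gives $\gamma(L)\ge h$. This proves the formula. In the same way, $X_i$ is heavy-tailed if and only if $\limsup Q_i(s)/s=\infty$, which gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:common}
Suppose that $q(s)\to\infty$. If $k\notin\C$, then $\Pr(J(s)\cap A_{k,K})=o(e^{-s})$ for each $K$.
\end{lemma}

\begin{proof}
On this event $V_k\ge q(s)-C$. Let $b$ be the column $b_k$ multiplied by the sign of $\theta\cdot b_k$. If some $b_i<0$, then $X_i\to-\infty$ uniformly on the event, which is therefore empty for large $s$. Otherwise, since $k\notin\C$, our sign convention implies that some $b_i=0$. Then $X_i$ is independent of $V_k$, and the probability is at most $e^{-s}\Pr\{V_k\ge q(s)-C\}$.
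\end{proof}

We call a sequence $s_n\to\infty$ \emph{simple} if
\[
\lim_{K\to\infty}\limsup_{n\to\infty}e^{s_n}\Pr\Big(J(s_n)\setminus\bigcup_kA_{k,K}\Big)=0 .
\]
When $q(s)\to\infty$, the union may be restricted to $k\in\C$, and the events $J(s_n)\cap A_{k,K}$ are disjoint for large $n$.

\subsection{Proof of theorem \ref{th:single}}\label{sec:single}

\paragraph{The case $\gamma(L)=0$.}
Let $\mathcal B_K$ be the event that there is no heavy-tailed $V_k$ for which $\max_{l\ne k}|V_l|\le K$.

\begin{lemma}\label{lem:heavy}
If $\gamma(L)=0$, there is a sequence $t_n\to\infty$ such that $\lim_K\limsup_n\Pr(\mathcal B_K\mid L>t_n)=0$ and, conditionally on $L>t_n$, $L-t_n\to\infty$ in probability.
\end{lemma}

\begin{proof}
For small $\delta>0$, put $\eta=\sqrt\delta$ and $w(x)=\exp(\delta\min(x^+,B))-1$. Choose $B$ so that $\sum_k\E w(V_k)=\eta$. This is possible because the sum is continuous in $B$, vanishes at $B=0$, and tends to infinity since some $V_k$ is heavy-tailed. For $a\ge0$,
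\begin{equation}\label{eq:w}
1+w(x+y)\le(1+w(x))(1+w(y)),\qquad w(x)-w(x-a)\le\delta a(1+w(x)).
\end{equation}

Fix $a\ge0$ with $\Pr\{L-V_k>-a\}\ge1/2$ for all $k$, and take $k$ with $\E w(V_k)\ge\eta/m$. For small $\delta$,
\[
\E w(L)\ge\tfrac12\E w(V_k-a)\ge\tfrac12\big(\eta/m-\delta a(1+\eta)\big)\ge\eta/(3m).
\]
By the first inequality in (\ref{eq:w}), $w(L)\le\sum_kw(V_k)+R$, where $R\ge0$ and $\E R\le e^\eta-1-\eta\le\delta$. If $V_k$ is not heavy-tailed, then $\E w(V_k)=O(\delta)$. If it is, then $\mathcal B_K$ implies $\max_{l\ne k}|V_l|>K$, an event independent of $V_k$. With $\pi_K=\Pr\{\max_l|V_l|>K\}$, we obtain
\[
\E[w(L);\mathcal B_K]\le\eta\pi_K+O(\delta).
\]

Consider the probability measure $\Pi(dt)=\Pr\{L>t\}\,dw(t)/\E w(L)$ on $[0,B]$. By Fubini's theorem, for fixed $K$ and $n$, as $\delta\to0$,
\begin{gather*}
\int\Pr(\mathcal B_K\mid L>t)\,\Pi(dt)=\frac{\E[w(L);\mathcal B_K]}{\E w(L)}\le3m\pi_K+O(\eta),\\
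\int\Pr(L\le t+n\mid L>t)\,\Pi(dt)=\frac{\E[w(L)-w(L-n)]}{\E w(L)}=O(\eta),
\end{gather*}
and $\Pi([0,n])\le w(n)/\E w(L)=O(\eta)$.

Choose $K_j$ with $\pi_{K_j}\le4^{-j}$, and put
\[
f_n(t)=\sum_{j=1}^n2^j\Pr(\mathcal B_{K_j}\mid L>t)+n\Pr(L\le t+n\mid L>t).
\]
For $\delta$ small enough, depending on $n$, we have $\int f_n\,d\Pi\le3m+1$ and $\Pi((n,\infty))\ge1/2$. Hence there is $t_n>n$ with $f_n(t_n)\le6m+2$. This sequence has both properties.
\end{proof}

Put $s_n=1+\sup\{s:q(s)\le t_n\}$, so that $s_n\to\infty$ and $q(s_n-2)\le t_n<q(s_n)$. Then $J(s_n)\subset\{L>t_n\}$, and by (\ref{eq:port}),
\[
\Pr\{L>t_n\}\le de^{2-s_n}\le C\Pr(J(s_n)).
\]
The conclusions of lemma \ref{lem:heavy} therefore hold conditionally on $J(s_n)$. With lemma \ref{lem:common}, this proves theorem \ref{th:single} in this case. We have also shown that some common factor is heavy-tailed, that $(s_n)$ is simple, and that
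\begin{equation}\label{eq:over}
L-q(s_n-2)\to\infty\quad\text{in probability, given }J(s_n).
\end{equation}

\paragraph{The case $0<\gamma(L)<\infty$.}
By the choice of $\theta$, there is exactly one $k$ with $\gamma(V_k)=\gamma(L)$. Rescale $\theta$ so that $|\theta\cdot b_k|=1$. Put $Y=V_k$, $\zeta=L-Y$ and $\gamma=\gamma(Y)=\gamma(L)$. Since $\gamma(\zeta)>\gamma$, we can fix $\delta_0\in(0,\gamma)$ with
\[
\E e^{(\gamma+3\delta_0)\zeta}<\infty .
\]
Put $\gamma'=\gamma+2\delta_0$. We consider sequences $s_n\to\infty$ such that, for a constant $C_0\ge0$ and all large $n$,
\begin{equation}\label{eq:P}
q(s_n)-q(s)\ge(s_n-s)/\gamma'-C_0\qquad(s_0\le s\le s_n).
\end{equation}

\begin{lemma}\label{lem:peak}
There are $s_n\to\infty$ and $\eta_n\to0$ such that
\begin{equation}\label{eq:peak}
q(s)-q(s_n)\le(s-s_n)/\gamma+\eta_n|s-s_n|\qquad\text{for all }s\ge s_0 .
\end{equation}
In particular, (\ref{eq:P}) holds with $C_0=0$.
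\end{lemma}

\begin{proof}
The function $\psi(s)=q(s)-s/\gamma$ is upper semicontinuous, and $\limsup\psi(s)/s=0$ by lemma \ref{lem:rate}. Let $\eta_n=1/n$. Since $\psi(s)+\eta_ns$ is unbounded above, there is $\bar s>s_0+n$ at which it exceeds its supremum over $[s_0,s_0+n]$.

Let $s_n$ maximize $\psi(s)-\eta_n|s-\bar s|$ on $[s_0,\infty)$. The maximum is attained because this function tends to $-\infty$. By the choice of $\bar s$, we have $s_n>s_0+n$. The triangle inequality gives $\psi(s)\le\psi(s_n)+\eta_n|s-s_n|$, which is (\ref{eq:peak}).
\end{proof}

\begin{lemma}\label{lem:bound}
If $(s_n)$ satisfies (\ref{eq:P}), then $N_n(y)=e^{s_n}\Pr\{Y>q(s_n)+y\}$ satisfies
\begin{equation}\label{eq:N}
N_n(y)\le Ce^{\gamma'\max(-y,0)}\qquad(y\in\R,\ n\text{ large}).
\end{equation}
\end{lemma}

\begin{proof}
For $y\ge0$, let $s=s_n-\gamma'(y+C_0)$. If $s\ge s_0$, then $q(s)\le q(s_n)-y$, so that $\Pr\{L>q(s_n)-y\}\le de^{-s}$. If $s<s_0$, this probability is at most $1\le e^{s_0-s}$. In both cases $e^{s_n}\Pr\{L>q(s_n)-y\}\le Ce^{\gamma'y}$.

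Choose $a\ge0$ with $\Pr\{\zeta>-a\}\ge1/2$. Then
\begin{equation}\label{eq:YL}
\Pr\{Y>t\}\le2\Pr\{L>t-a\}\qquad(t\in\R),
\end{equation}
and (\ref{eq:N}) follows.
\end{proof}

Take the sequence of lemma \ref{lem:peak}. Conditioning on the sources other than $Z_k$ gives
\[
e^{s_n}\Pr(J(s_n)\setminus A_{k,K})\le\E[N_n(-\zeta);A_{k,K}^c]\le C\,\E[e^{\gamma'\zeta^+};A_{k,K}^c].
\]
The right-hand side tends to zero as $K\to\infty$. Lemma \ref{lem:common} now forces $k\in\C$. Hence $Y=Z_k$ and $\gamma(Z_k)=\gamma<\infty$, which completes the proof of theorem \ref{th:single}. \qed

\subsection{Proof of theorem \ref{th:types}: heavy tails}\label{sec:heavy}

Assume H0, H1 and H2, and suppose that some margin is heavy-tailed. By lemma \ref{lem:rate} and section \ref{sec:single}, some common factor is heavy-tailed. Hence so is every margin, and all $\kappa_i\ge0$.

For the sequence in (\ref{eq:over}), relation (\ref{eq:mda}) shows that $(L-q(s_n-2))/\max_i\sigma_i(s_n)$ is bounded in probability given $J(s_n)$. Thus there is a simple sequence with $\max_i\sigma_i(s_n)\to\infty$.

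For $k\in\C$, put
\[
G_k(s,r)=e^s\min_i\Pr\{b_{ik}Z_k>Q_i(s+r_i)\}.
\]
On $A_{k,K}$, the differences $X_i-b_{ik}Z_k$ are bounded. So, if all $\sigma_i(s_n)\to\infty$, then for fixed $K$, $r$ and $\delta>0$, and for large $n$,
\begin{equation}\label{eq:sand}
\Pr(A_{k,K})\,G_k(s_n,r+\delta\one)\le e^{s_n}\Pr(J(s_n,r)\cap A_{k,K})\le G_k(s_n,r-\delta\one).
\end{equation}

\begin{lemma}\label{lem:lines}
Let $(s_n)$ be simple, with $\max_i\sigma_i(s_n)\to\infty$. Then all the $\kappa_i$ have a common value $\kappa$. Along a subsequence, $\sigma_i(s_n)/\sigma_1(s_n)\to\tau_i\in(0,\infty)$ and
\[
G_k(s_n,r)\to\min_ic_{ik}e^{-r_i}\qquad(k\in\C,\ r\in(0,\infty)^d),
\]
where for each $k$ the constants $c_{ik}$ are all positive or all zero. Formula (\ref{eq:I}) holds with these constants. If $\kappa=0$, exactly one $k$ has positive constants.
\end{lemma}

\begin{proof}
Let $T_i^n=(X_i-Q_i(s_n))/\sigma_i(s_n)$, and let $\mu_n=e^{s_n}\Pr(T^n\in\cdot\,,J(s_n))$. By H1 and H2, $\mu_n$ converges weakly to the measure $\mu$ on $(0,\infty)^d$ given by
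\[
\mu\{T_i>g_i(r_i)\text{ for all }i\}=\Lambda(e^{-r}),\qquad r\in[0,\infty)^d .
\]
It has mass $\lambda$, and its margins have no atoms.

\emph{The scales are comparable.} Pass to a subsequence on which $\sigma_j(s_n)$ is the largest scale for a fixed $j$, and on which all the ratios $\sigma_i(s_n)/\sigma_j(s_n)$ converge. Suppose that one of them, with index $i$, tends to zero. On $A_{k,K}$, for $k\in\C$, the difference $X_j-(b_{jk}/b_{ik})X_i$ is bounded. So on $J(s_n)\cap A_{k,K}\cap\{T_i^n\le K\}$, the variable $T_j^n$ is confined to a deterministic interval whose length tends to zero. Since the margins of $\mu$ have no atoms, this event has probability $o(e^{-s_n})$. Letting $K\to\infty$ gives $\lambda=0$, a contradiction. Hence the $\tau_i$ exist, and all $\sigma_i(s_n)\to\infty$.

\emph{The limit lives on lines.} On $A_{k,K}$, the vector $T^n$ is within $o(1)$ of the line
\[
\big\{\big((b_{ik}z-Q_i(s_n))/\sigma_i(s_n)\big)_i:z\in\R\big\}.
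\]
Along a subsequence, each of these lines either leaves every compact set or converges to a line $\ell_k$ with direction $(b_{ik}/\tau_i)_i$. In the first case put $\ell_k=\emptyset$. Since $(s_n)$ is simple, $\mu$ is carried by the $\ell_k$, $k\in\C$. Their directions are distinct, so their intersections are $\mu$-null.

Let $\mu_k$ be the restriction of $\mu$ to $\ell_k$. Any weak limit point of the part of $\mu_n$ coming from $A_{k,K}$ is at most $\mu_k$. Its mass tends to that of $\mu_k$ as $K\to\infty$, again because $(s_n)$ is simple. So (\ref{eq:sand}) gives
\[
G_k(s_n,r)\to\mu_k\{T_i>g_i(r_i)\text{ for all }i\},\qquad r\in(0,\infty)^d .
\]

\emph{Each line is an orbit.} Put $\varphi_\rho(T)_i=e^{\kappa_i\rho}T_i+g_i(\rho)$, so that $\varphi_\rho$ maps $(g_i(r_i))_i$ to $(g_i(r_i+\rho))_i$. Homogeneity of $\Lambda$ means that $\mu(\varphi_\rho A)=e^{-\rho}\mu(A)$ for $\rho\ge0$ and Borel sets $A\subset(0,\infty)^d$. Thus $\varphi_\rho$ maps the support of $\mu$ in $(0,\infty)^d$ into itself.

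If $\mu_k\ne0$, take a point $T\in(0,\infty)^d$ of this support that lies on $\ell_k$ and on no other line. Then $\varphi_\rho(T)\in\ell_k$ for small $\rho\ge0$. Hence the velocity $(e^{\kappa_i\rho}(1+\kappa_iT_i))_i$ is parallel to $(b_{ik}/\tau_i)_i$ for all small $\rho$. This forces the $\kappa_i$ to be equal. If they vanish, it also forces $b_k$ to be parallel to $\tau$, which is possible for only one $k$.

With a common $\kappa$, the orbits are straight. So $\ell_k\cap(0,\infty)^d=\{(g_i(u_i+\rho))_i:\rho>0\}$ for some $u$ with $\min_iu_i=0$. By homogeneity, $\rho$ has a standard exponential law under the normalized measure $\mu_k$. Therefore
\[
\mu_k\{T_i>g_i(r_i)\text{ for all }i\}=\mu_k(\ell_k)\,e^{-\max_i(r_i-u_i)}=\min_ic_{ik}e^{-r_i},\qquad c_{ik}=\mu_k(\ell_k)e^{u_i}.
\]
Summing over $k$ gives (\ref{eq:I}) on $(0,1]^d$, and hence everywhere by homogeneity.
\end{proof}

We now identify the positive constants. We have $c_{ik}\le1$ because $\Lambda(x)\le x_i$. Fix $i$ and $\rho>1+\max_{j,j'}\log(c_{jk}/c_{j'k})$, and take $r_i=\rho$ and $r_j=1$ for $j\ne i$. The terms $j\ne i$ in the minimum defining $G_k(s_n,r)$ are at least $G_k(s_n,\one)$. The limit of $G_k(s_n,\one)$ exceeds $c_{ik}e^{-\rho}$, which is the limit of $G_k(s_n,r)$. So the minimum is eventually attained at $i$, and
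\begin{equation}\label{eq:ident}
e^{s_n+\rho}\Pr\{b_{ik}Z_k>Q_i(s_n+\rho)\}\to c_{ik}.
\end{equation}
This proves (\ref{eq:II}), with its constants, when $\kappa=0$. It remains to obtain full limits when one margin is subexponential, which includes the case $\kappa>0$.

\begin{lemma}\label{lem:subexp}
If $X_j$ is subexponential, then every sequence $s_n\to\infty$ is simple.
\end{lemma}

\begin{proof}
As in (\ref{eq:YL}), $\Pr\{b_{jk}Z_k>t\}\le2\bar F_j(t-a)\le C\bar F_j(t)$ for all $k$ and all $t\ge0$. After enlarging the probability space, we can construct $W_k\ge(b_{jk}Z_k)^+$ with $\Pr\{W_k>t\}=\min(1,C\bar F_j(t))$ for $t\ge0$, in such a way that the pairs $(Z_k,W_k)$ are independent.

The $W_k$ are subexponential, so $\Pr\{\sum_kW_k>t\ge\max_kW_k\}=o(\bar F_j(t))$. Since $W_k$ is independent of $A_{k,K}$,
\[
\Pr\Big(\{X_j>t\}\setminus\bigcup_kA_{k,K}\Big)\le C\bar F_j(t)\sum_k\Pr(A_{k,K}^c)+o(\bar F_j(t)).
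\]
Take $t=Q_j(s_n)$.
\end{proof}

If $X_j$ is subexponential, then also $\sigma_j(s)\to\infty$, so lemma \ref{lem:lines} applies to every sequence. The measure $\mu$ does not depend on the sequence. Fix a line with positive $\mu$-mass. For every limit point $\tau$ of $(\sigma_i(s)/\sigma_1(s))_i$, the direction of this line is $(b_{ik}/\tau_i)_i$ for some $k$. So there are only finitely many limit points. The function is continuous and its values are eventually relatively compact in $(0,\infty)^d$, so it converges.

The measures $\mu_k$ and the constants $c_{ik}$ are therefore independent of the sequence. For positive constants, (\ref{eq:ident}) gives (\ref{eq:c}) along $t=Q_i(s)$ as $s\to\infty$. By monotonicity and (\ref{eq:mda}), it then gives (\ref{eq:c}) as $t\to\infty$.

Finally, suppose that $\kappa>0$ and $\mu_k=0$. The $Q_i(s)$ are then of the same order, and $Q_i(s+\rho)/Q_i(s)\to e^{\kappa\rho}$. For $\rho$ large enough and all large $s$,
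\[
e^s\Pr\{b_{ik}Z_k>Q_i(s+\rho)\}\le G_k(s,\one)\to0 .
\]
So (\ref{eq:c}) holds with limit zero. This settles types I and II.

\subsection{Proof of theorem \ref{th:types}: exponential tails}

Assume H0, H1 and H2, and suppose that no margin is heavy-tailed. Then $0<\gamma(L)<\infty$, and we use the notation of the second case of section \ref{sec:single}. The common factor $Y=Z_k$ is unbounded above, and hence so are the margins. They are not heavy-tailed, so all $\kappa_i=0$.

Write $b_i=b_{ik}$, $\xi_i=\xi_{ik}$ and $p^0_i=\theta_ib_i$. Then $p^0$ is a probability vector and $\zeta=p^0\cdot\xi$. Moreover,
\[
\xi=\sum_{l\ne k}\tilde b_lZ_l,\qquad \tilde b_l=(b_{il}/b_i)_i,
\]
where no $\tilde b_l$ is a multiple of $\one$, and $p^0\cdot\tilde b_l=\theta\cdot b_l\ne0$. Put $M_l(z)=\E e^{zZ_l}$ and
\[
M(z)=\E e^{z\cdot\xi}=\prod_{l\ne k}M_l(z\cdot\tilde b_l).
\]
For $0<h<\gamma+3\delta_0$, the number $hp^0\cdot\tilde b_l$ is interior to the interval on which $M_l$ is finite. So $M(z)$ is finite and analytic when ${\rm Re}\,z$ is near $hp^0$.

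With $\sigma(s)=\sum_i\theta_i\sigma_i(s)$, we have
\begin{equation}\label{eq:q}
q(s+r)-q(s)=(r+o(1))\,\sigma(s)\qquad\text{locally uniformly in }r.
\end{equation}

We shall use the following identity. If ${\rm Re}\,z_i>0$ for all $i$ and $w=\sum_iz_i$, then
\begin{equation}\label{eq:int}
\int e^{z\cdot y}\,e^{-w\max_i(y_i-a_i)}\,dy=\frac{w}{\prod_iz_i}\,e^{z\cdot a}\qquad(a\in\R^d),
\end{equation}
where $y_d=0$ and $dy=dy_1\cdots dy_{d-1}$. Indeed, the integrand is invariant under shifts of $y$ along $\one$, and the region where the maximum is attained at $j$ contributes $e^{z\cdot a}\prod_{i\ne j}z_i^{-1}$.

\begin{lemma}\label{lem:exp}
Let $(s_n)$ satisfy (\ref{eq:P}), and let $\sigma(s_n)\to1/h$ with $|h-\gamma|\le\delta_0$. Along a subsequence, $\sigma_i(s_n)\to b_i/h$ and $e^{s_n}\Pr\{b_iY>Q_i(s_n)\}\to c_i\in(0,\infty)$, and
\begin{equation}\label{eq:h}
\Lambda(x)=\E\min_ic_ix_ie^{h\xi_i}.
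\end{equation}
\end{lemma}

\begin{proof}
\emph{Passing to the limit.} By (\ref{eq:YL}), (\ref{eq:port}) and (\ref{eq:q}),
\begin{equation}\label{eq:Nh}
\limsup_nN_n(y)\le Ce^{-hy}\qquad(y\in\R).
\end{equation}
By Helly's theorem, we may assume that $N_n$ converges to a nonincreasing function $N$ at its continuity points, with $N(y)\le Ce^{-hy}$.

Put $u^n_i=Q_i(s_n)/b_i-q(s_n)$, so that $p^0\cdot u^n=0$. Since $Y$ is independent of $\xi$ and the $\sigma_i(s_n)$ are bounded,
\begin{equation}\label{eq:main}
e^{s_n}\Pr(J(s_n,r))=\E N_n\Big(\max_i\big[u_i^n+r_i\sigma_i(s_n)/b_i+o(1)-\xi_i\big]\Big),
\end{equation}
where the $o(1)$ terms are deterministic. The maximum is at least its $p^0$-average, which is at least $-C-\zeta$ for fixed $r$. By (\ref{eq:N}), the integrand is dominated by the integrable variable $Ce^{\gamma'\zeta^+}$.

If $\max_iu_i^n\to\infty$ along a subsequence, then (\ref{eq:Nh}) and (\ref{eq:main}) give $\lambda=0$. So $u^n$ is bounded above, and hence bounded, because $p^0\cdot u^n=0$. We may assume that $u^n\to u$ and $h\sigma_i(s_n)/b_i\to v_i$.

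\emph{The scales.} Take $r=\rho\one$ in (\ref{eq:main}), and bound the maximum from below by its $p$-average, where $p$ is a probability vector near $p^0$. By (\ref{eq:Nh}) and Fatou's lemma,
\[
\lambda e^{-\rho}\le Ce^{-hp\cdot u}M(hp)\,e^{-\rho\,p\cdot v}\qquad\text{for all }\rho\in\R .
\]
Hence $p\cdot v=1$ for all such $p$, which means that $v=\one$.

Put $\Delta_y=\max_i(y_i-\xi_i)$. For almost every $y\in\R^d$, the variable $\Delta_y$ almost surely avoids the discontinuities of $N$. For such $y$, dominated convergence in (\ref{eq:main}) gives
\begin{equation}\label{eq:conv}
\E N(\Delta_y)=\Lambda(e^{-h(y-u)}).
\end{equation}
The left-hand side is monotone and the right-hand side is continuous, so (\ref{eq:conv}) holds for all $y$.

\emph{The function $N$ is exponential.} The function $f(t)=e^{ht}N(t)$ is bounded. Fix $\rho\in\R$ and put $D(t)=f(t+\rho)-f(t)$. Applying (\ref{eq:conv}) at $y+t\one$ and at $y+(t+\rho)\one$, and using the homogeneity of $\Lambda$, we get
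\[
\E\big[e^{-h\Delta_y}D(t+\Delta_y)\big]=0\qquad(t\in\R,\ y\in\R^d).
\]
Thus $D$ is annihilated by convolution with a family of finite measures whose Fourier transforms are $\omega\mapsto\E e^{-(h+{\rm i}\omega)\Delta_y}$, $y\in\R^d$.

These transforms have no common zero. Indeed, suppose that they all vanish at $\omega$. Take expectations in (\ref{eq:int}) with $a=\xi$ and $z=hp^0+{\rm i}\nu$, where $\nu\in\R^d$ and $\sum_j\nu_j=\omega$. We find that $M(hp^0+{\rm i}\nu)=0$ on this whole hyperplane. But each factor $M_l((hp^0+{\rm i}\nu)\cdot\tilde b_l)$ is real-analytic on the hyperplane. It is positive where $\nu\cdot\tilde b_l=0$, and such points exist because $\tilde b_l$ is not a multiple of $\one$. A finite product of nonzero real-analytic functions cannot vanish identically, so we have a contradiction.

Wiener's theorem \cite[theorem 9.3]{RuFA} states that, if a bounded function is annihilated by convolution with a family of integrable functions, then its Fourier transform is supported in the common zero set of their transforms. We apply it after convolving our measures with a Gaussian density, and obtain $D=0$ almost everywhere. As $\rho$ is arbitrary and $N$ is monotone, $N(t)=ce^{-ht}$ for all $t$, and $c>0$ because $\lambda>0$.

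Now (\ref{eq:conv}) is (\ref{eq:h}), with $c_i=ce^{-hu_i}=\lim_nN_n(u_i^n)$.
\end{proof}

\paragraph{The tail copula determines the rate locally.}
If (\ref{eq:h}) holds, then (\ref{eq:int}) gives, for probability vectors $p$ near $p^0$,
\begin{equation}\label{eq:mellin}
\log\Big(\prod_ip_i\int e^{p\cdot y}\Lambda(e^{-y})\,dy\Big)=\sum_ip_i\log c_i+\log M(hp).
\end{equation}
The left-hand side depends only on $\Lambda$. The second derivative of the right-hand side at $p^0$, in the direction $v=(1,-1,0,\dots,0)$, is
\[
S(h)=h^2\sum_{l\ne k}(v\cdot\tilde b_l)^2\,(\log M_l)''(hp^0\cdot\tilde b_l).
\]
The function $S$ is analytic on $(0,\gamma+3\delta_0)$. It is positive, because of the term coming from the nondegenerate noise $\eps$.

Moreover, $S$ is not constant. Indeed,
\[
R(h)=\sum_{l\ne k}\Big(\frac{v\cdot\tilde b_l}{p^0\cdot\tilde b_l}\Big)^2\log M_l(hp^0\cdot\tilde b_l)
\]
satisfies $R''(h)=S(h)/h^2$ and $R(0+)=0$, whereas a constant $S>0$ would give $R(h)\sim-S\log h$ as $h\downarrow0$. Hence
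\begin{equation}\label{eq:S}
S(\gamma\pm\delta)\ne S(\gamma)\qquad\text{for all small }\delta>0 .
\end{equation}

\paragraph{From the peaks to all levels.}
Let $(s_n)$ be the sequence of lemma \ref{lem:peak}. Taking $s=s_n\pm1$ in (\ref{eq:peak}) and using (\ref{eq:q}), we get $\sigma(s_n)\to1/\gamma$. So (\ref{eq:h}) holds with $h=\gamma$.

Suppose that $1/\sigma(s)$ does not converge to $\gamma$. Choose $\delta<\min(\delta_0,\limsup|1/\sigma(s)-\gamma|)$ satisfying (\ref{eq:S}). For large $n$, let $s_n'$ be the first level after $s_n$ at which $|1/\sigma(s)-\gamma|=\delta$. It exists because $\sigma$ is continuous.

On $[s_n,s_n']$ we have $\sigma\ge1/(\gamma+\delta_0)$. Hence $q(s+1)-q(s)\ge1/\gamma'$ on this interval when $n$ is large. Together with (\ref{eq:P}) for $(s_n)$, this gives (\ref{eq:P}) for $(s_n')$, with $C_0=1/\gamma'$. Lemma \ref{lem:exp} then shows that (\ref{eq:h}) also holds with $h=\gamma+\delta$ or $h=\gamma-\delta$, possibly with other constants. By (\ref{eq:mellin}), $S(h)=S(\gamma)$, which contradicts (\ref{eq:S}).

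Therefore $\sigma(s)\to1/\gamma$. By (\ref{eq:q}), every sequence of levels tending to infinity now satisfies (\ref{eq:P}), and lemma \ref{lem:exp} applies to it with $h=\gamma$. The constants $c_i$ are determined by (\ref{eq:mellin}), so they do not depend on the sequence.

We conclude that $\sigma_i(s)\to b_i/\gamma$, so that $X_i\in\mathcal L(\gamma/b_i)$, and that the limits (\ref{eq:c}) exist and equal $c_i>0$. Consequently $Y\in\mathcal L(\gamma)$. This is type III, and theorem \ref{th:types} is proved. \qed

\subsection{Proof of theorem \ref{th:iff}}

Necessity is contained in theorem \ref{th:types}. For sufficiency, let $k$ be a common factor for which all the $c_{ik}$ are positive.

\emph{Cases (a) and (b).} Every margin has a tail equivalent to a multiple of that of $b_{ik}Z_k$. So all margins are subexponential, and all $\sigma_i(s)\to\infty$. By lemmas \ref{lem:common} and \ref{lem:subexp} and by (\ref{eq:sand}), it is enough to show that each $G_l(s,r)$, $l\in\C$, converges to a continuous function of $r$. The tail copula is then the sum of these limits.

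If the limits $c_{il}$ exist, then $G_l(s,r)\to\min_ic_{il}e^{-r_i}$. This settles (a), and the term $l=k$ in (b).

In case (b), rapid variation gives $Q_i(s)/Q_j(s)\to b_{ik}/b_{jk}$. For $l\ne k$, choose $i$ and $j$ with $b_{il}/b_{jl}>b_{ik}/b_{jk}$. For some $\delta>0$ and all large $s$, the inequality $b_{jl}Z_l>Q_j(s+r_j)$ implies $b_{il}Z_l>(1+\delta)Q_i(s)$. As in (\ref{eq:YL}), this has probability at most $2\bar F_i((1+\delta)Q_i(s)-a)=o(e^{-s})$. So $G_l(s,r)\to0$.

\emph{Case (c).} Write $Y=Z_k\in\mathcal L(\gamma)$, and define $b_i$, $c_i$, $\xi_i$, $\tilde b_l$ and $M_l$ as before. Fatou's lemma gives $\E e^{\gamma\xi_i}\le1/c_i$. Thus $M_l$ is finite at all the points $\gamma\tilde b_{l,i}$, $i=1,\dots,d$. These points are not all equal, so their average is interior to the interval on which $M_l$ is finite. Hence $\bar\xi=d^{-1}\sum_i\xi_i$ satisfies $\E e^{(\gamma+\delta)\bar\xi}<\infty$ for some $\delta>0$.

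Let $Q_Y$ be the quantile function of $Y$. Then $Q_i(s+r_i)/b_i=Q_Y(s)+(r_i-\log c_i)/\gamma+o(1)$, and so
\[
e^s\Pr(J(s,r))=\E\Big[e^s\bar F_Y\Big(Q_Y(s)+\max_i\big[(r_i-\log c_i)/\gamma+o(1)-\xi_i\big]\Big)\Big].
\]
Since $Y\in\mathcal L(\gamma)$, we have Potter's bound $\bar F_Y(t-y)\le Ce^{(\gamma+\delta)y}\bar F_Y(t)$ for $y\ge0$ and large $t$. The integrand is therefore at most $Ce^{(\gamma+\delta)\bar\xi^+}$. Dominated convergence gives (\ref{eq:III}), which is positive. \qed

\section{Proof of the corollary}\label{app:B}

\begin{corollary}\label{cor}
Let $d=2$, assume H0 and H1, and suppose that one margin is heavy-tailed. Then $X$ cannot have the upper tail copula of a Student copula with finitely many degrees of freedom and correlation in $(-1,1)$. Nor can it have that of a Gumbel copula other than independence and comonotonicity.
\end{corollary}

\begin{proof}
These tail copulas are nonzero and differentiable on $(0,\infty)^2$. If $X$ had one of them, H2 would hold, and by theorem \ref{th:types} $\Lambda$ would be a nonzero finite sum of functions $\min(c_1x_1,c_2x_2)$. Each nonzero term has a concave kink along a ray, and such kinks cannot cancel.
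\end{proof}

\end{document}
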